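\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}_2^n}
\newcommand{\dH}{d^{\textnormal{H}}}
\newcommand{\alin}{\alpha_{\textnormal{lin}}}
\newcommand{\Rlin}{R_{\textnormal{lin}}}
\newcommand{\Rcos}{R_{\textnormal{cos}}}
\newcommand{\hRcos}{\hat R_{\textnormal{cos}}}
\DeclareMathOperator{\supp}{supp}
\setlist[enumerate]{label={(\arabic*)}}

\title{Discrepancy of Coset Codes for the Binary Asymmetric Channel}
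\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The minimum discrepancy is a parameter of codes for the binary asymmetric channel. It depends on a number $\gamma>1$ that measures the asymmetry, and it is not invariant under translations. We ask whether cosets of linear codes can attain the best asymptotic rate for a given relative discrepancy. For $\gamma\ge 3$ we prove that they cannot, at any rate strictly between $0$ and $1$. For $1<\gamma<3$ we prove the same at high rates and for most discrepancies near the zero-rate threshold, and we show that any exception would yield binary linear codes above the Gilbert--Varshamov rate. When $\gamma>3$ and the relative discrepancy is large enough, the Manchester encoding is asymptotically optimal among cosets, which therefore lose at least half of the rate. For the minimum symmetric discrepancy, cosets are suboptimal for all $\gamma>1$ and all rates strictly between $0$ and $1$.
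\end{abstract}

\maketitle

\section*{Introduction}

The binary asymmetric channel turns a $0$ into a $1$ with probability $p$, and a $1$ into a $0$ with probability $q$. Motivated by the neural codes of~\cite{CIMRW}, Cotardo and Ravagnani~\cite{CR} describe maximum likelihood decoding on this channel through a \textit{discrepancy} function $\delta$, in which the rarer error costs $\gamma$ times as much as the other. They attach two parameters to a code, the \textit{minimum discrepancy} and the \textit{minimum symmetric discrepancy}, and ask for constructions of large codes with large minimum discrepancy. Zhang, Jin and Feng~\cite{ZJF} give such constructions from bent functions, and characterize the codes that meet the Singleton, Hamming and Plotkin bounds of~\cite{CR}.

A code of minimum Hamming distance $d$ has minimum discrepancy between $d$ and $(\gamma+1)d/2$, and a linear code always has the smallest value~\cite[Propositions~4.3 and~4.8]{CR}. This recalls Varshamov's observation that linear codes gain little when errors are asymmetric~\cite{V}. For the discrepancy, the proof only uses the presence of the zero codeword, and this suggests a remedy: add a fixed vector to all codewords. The resulting coset is as easy to describe and to encode as the linear code, and its minimum discrepancy can be as large as $(\gamma+1)d/2$. We are thus led to the following question, which does not appear to have been considered.
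\begin{center}
\textit{Can a coset of a linear code be asymptotically optimal for the discrepancy?}
\end{center}

For $\gamma=1$ this is the open problem of whether binary linear codes attain the best rate in the Hamming metric. That rate is itself unknown, and the Gilbert--Varshamov bound is still the best lower estimate for it; see~\cite{AG} for a recent account. A gap between linear and nonlinear codes in the Hamming metric is proved in~\cite{Y}, but it concerns nonbinary codes of distance four, whose rate tends to $1$. In Shannon's setting, group codes can fail to reach the capacity of an asymmetric channel because the optimal input is not uniform~\cite{A}. This explanation is not available for the minimum discrepancy, where optimal codes can be taken to have only balanced words.

\subsection*{Our contribution.}
Write the prescribed minimum discrepancy of a code of length $n$ as $\eta n$, where $\eta=(\gamma+1)\beta/2$. The best asymptotic rate lies strictly between $0$ and $1$ precisely when $0<\beta<1/2$. Our main result, Theorem~\ref{thm:main}, states that if $\gamma\ge3$, then cosets have strictly smaller rate than arbitrary codes for every such $\beta$. The proof does not require knowing either rate. We show that a coset of optimal rate would contain many wasted coordinates, and we remove them to obtain a code that is better than optimal in the Hamming metric.

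For $1<\gamma<3$ our answer is not complete. We prove the strict inequality for $\beta\le1/5$, and for all $\beta$ near $1/2$ outside a set of density zero at $1/2$. For the remaining values we prove that it can only fail if binary linear codes exceed the Gilbert--Varshamov rate at $\beta$.

We also measure the loss at the two ends of the range (Corollary~\ref{cor:ends}). If $\eta\ge\max\{1/3,H(\beta)\}$, where $H$ is the binary entropy, then the best rate of a coset is exactly half the best rate of a linear code of relative Hamming distance $\beta$. This condition holds on an interval of values of $\beta$ whenever $\gamma>3$. As $\eta\to0$, on the other hand, translation does not improve the redundancy of linear codes to first order. Finally, for the minimum symmetric discrepancy we prove that cosets are suboptimal for all $\gamma>1$ and all rates strictly between $0$ and $1$ (Theorem~\ref{thm:sym}).

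Our arguments use two known techniques. The passage to subcosets in Section~\ref{sec:classes} adapts ideas of Crowston, Gutin, Jones, Kim and Ruzsa~\cite{CGJKR} on systems of linear equations. Restricting a block of coordinates to a ball before deleting it is the Elias--Bassalygo averaging argument, in the form used by Laihonen and Litsyn~\cite{LL}.

\bigskip
\section{Preliminaries and Notation}

We fix real numbers $0<p<q<1/2$ and let
\[
\gamma:=\log_{\frac{q}{1-p}}\left(\frac{p}{1-q}\right)>1,\qquad \theta:=\frac{\gamma-1}{\gamma+1}\in(0,1).
\]
A \textbf{code} is a subset of $\F$ with at least two elements. A \textbf{coset} is a set $A=v+C$, where $v\in\F$ and $C\subseteq\F$ is a linear space. Its \textbf{dimension} is that of $C$.

\begin{notation}
We write $\supp(x)$ for the support of $x\in\F$, $\omega(x)$ for its Hamming weight, and $\dH$ for the Hamming distance. For a set $S$ of coordinates we let $\omega_S(x):=|\supp(x)\cap S|$. The symbol $H$ denotes the binary entropy function on $[0,1/2]$, extended by $H(u):=1$ for $u>1/2$.
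\end{notation}

\begin{definition}[\cite{CR}]
The \textbf{discrepancy} and the \textbf{symmetric discrepancy} of $x,y\in\F$ are
\[
\delta(x,y):=\gamma\,|\supp(x)\setminus\supp(y)|+|\supp(y)\setminus\supp(x)|,\qquad
\hat\delta(x,y):=\delta(x,y)-(\gamma-1)\,\omega(x).
\]
For a code $A$, we denote by $\delta(A)$ and $\hat\delta(A)$ their minima over all ordered pairs of distinct codewords.
\end{definition}

Since $2\,|\supp(x)\setminus\supp(y)|=\dH(x,y)+\omega(x)-\omega(y)$, we have
\begin{align}
\delta(x,y)&=\tfrac{\gamma+1}{2}\,\dH(x,y)+\tfrac{\gamma-1}{2}\,(\omega(x)-\omega(y)), \label{eq:delta}\\
\hat\delta(x,y)&=\tfrac{\gamma+1}{2}\,\dH(x,y)-\tfrac{\gamma-1}{2}\,(\omega(x)+\omega(y)). \label{eq:hat}
\end{align}

\begin{notation}
Until the end of Section~\ref{sec:main}, the numbers $\beta$ and $\eta$ satisfy
\begin{center}
\framebox{\,$0<\beta<1/2$ \ and \ $\eta=(\gamma+1)\beta/2$.\,}
\end{center}
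In particular, $(1-\theta)\eta=\beta$. By~\eqref{eq:delta}, a code $A\subseteq\F$ has $\delta(A)\ge\eta n$ if and only if
\begin{equation}\label{eq:key}
\dH(x,y)\ge\beta n+\theta\,|\omega(x)-\omega(y)|\quad\mbox{for all distinct $x,y\in A$.}
\end{equation}
\end{notation}

\begin{definition}
The \textbf{rate} of a family of codes is $\limsup_{n\to\infty}\frac1n\log_2M_n$, where $M_n$ is the largest size of a member of length $n$ (and $M_n=1$ if there is none). We denote by $R(\eta)$, $\Rcos(\eta)$ and $\Rlin(\eta)$ the rates of all codes, of cosets and of linear codes $A\subseteq\F$ with $\delta(A)\ge\eta n$. For $b\ge0$, we denote by $\alpha(b)$ and $\alin(b)$ the rates of all codes and of linear codes of minimum Hamming distance at least $bn$.
\end{definition}

We will need the following classical facts; see~\cite[Section~1.3]{TVN} and~\cite{MRRW}.

\begin{theorem}\label{thm:classical}
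\begin{enumerate}
\item The functions $\alpha$ and $\alin$ are continuous. They decrease strictly on $[0,1/2]$ and vanish for $b\ge1/2$.
\item (Gilbert--Varshamov; McEliece--Rodemich--Rumsey--Welch.) For $0\le b\le1/2$ we have $1-H(b)\le\alin(b)\le\alpha(b)\le H\bigl(1/2-\sqrt{b(1-b)}\bigr)$.
\item (Plotkin.) A code $D$ of length $m\le n$ and minimum Hamming distance at least $d$ has $\log_2|D|\le\max\{0,m-2d\}+O(\log n)$.
\end{enumerate}
\end{theorem}

Suppose that $b\ge0$ is fixed and that $D_n$ is a set of words of length $m_n\le n$, any two of which are at Hamming distance at least $bm_n-o(n)$. Then
\begin{equation}\label{eq:unif}
\log_2|D_n|\le\alpha(b)\,m_n+o(n),
\end{equation}
and $\alpha$ can be replaced by $\alin$ if the $D_n$ are linear. Indeed, this is trivial on a subsequence with $m_n=o(n)$, and it follows from continuity on a subsequence where $m_n/n$ is bounded away from zero.

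\begin{proposition}\label{prop:basic}
We have $R(\eta)=\alpha(\beta)$, $\Rlin(\eta)=\alin(\eta)$, and
\[
\max\left\{\alin(\eta),\ \tfrac12\alin(\beta)\right\}\le\Rcos(\eta)\le\alin(\beta).
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:key} we have $R(\eta)\le\alpha(\beta)$ and $\Rcos(\eta)\le\alin(\beta)$. Conversely, a code of minimum Hamming distance at least $\beta n$ has a translate in which a fraction at least $1/(n+1)$ of the words have weight $\lfloor n/2\rfloor$. These words satisfy~\eqref{eq:key}, so $R(\eta)=\alpha(\beta)$. Since $\delta\ge\dH$ and $\delta(0,c)=\omega(c)$, we have $\Rlin(\eta)=\alin(\eta)$. Finally, let $C\subseteq\mathbb F_2^m$ be linear of minimum Hamming distance at least $\beta m$. Its \textbf{Manchester encoding} $\{(c,\mathbf 1+c) : c\in C\}$, where $\mathbf 1$ is the all-one vector, is a coset of length $n=2m$ and constant weight. It satisfies~\eqref{eq:key}, which gives $\Rcos(\eta)\ge\alin(\beta)/2$.
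\end{proof}

\begin{example}
Let $C$ be the extended Hamming code of length $8$. The linear code $\{(c,c):c\in C\}$ has minimum discrepancy $8$, while its coset $\{(c,\mathbf 1+c):c\in C\}$ has minimum discrepancy $4(\gamma+1)$. Translation also helps asymptotically: for $1/2\le\eta<(\gamma+1)/4$ we have $\Rlin(\eta)=0<\Rcos(\eta)$.
\end{example}

\bigskip
\section{Bounds for Cosets}

In this section we bound $\Rcos$ from above by splitting the coordinates according to a codeword of smallest weight. Each of the two parts carries a linear code.

\begin{lemma}\label{lem:split}
Let $A\subseteq\F$ be a coset of dimension $k\ge1$ with $\delta(A)\ge\Delta$, and let $\sigma$ be the difference between the largest and the smallest weight in $A$. There is an integer $w\ge0$, with $w\le n-k$ and $2w+\sigma\le n$, for which the following hold:
\begin{enumerate}
\item if $\sigma<\Delta$, there is a linear code of length $w$, dimension $k$ and minimum Hamming distance at least $(\Delta-\sigma)/(\gamma+1)$;
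\item there is a linear space of length $n-w$ and dimension at least $k-w$ whose nonzero words have weight at least $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=v+C$ and let $w$ be the smallest weight in $A$. Replacing $A$ by $\mathbf 1+A$ preserves $\sigma$ and, by~\eqref{eq:delta}, also $\delta(A)$. We can therefore assume $w\le n-(w+\sigma)$. Some word of $A$ vanishes on an information set of $C$, so $w\le n-k$.

Let $x\in A$ have weight $w$, let $X$ be its support, and let $Y$ be the complement of $X$. Every nonzero $c\in C$ satisfies
\[
\gamma\,\omega_X(c)+\omega_Y(c)=\delta(x,x+c)\ge\Delta,\qquad
\omega_Y(c)-\omega_X(c)=\omega(x+c)-\omega(x)\le\sigma.
\]
Subtracting gives $(\gamma+1)\,\omega_X(c)\ge\Delta-\sigma$, so the projection of $C$ onto $X$ proves (1). The words of $C$ that vanish on $X$ prove (2).
\end{proof}

\begin{theorem}\label{thm:upper}
The following hold:
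\begin{enumerate}
\item $\displaystyle \Rcos(\eta)\le\max\left\{\frac{\alin(\beta)}2,\ \frac{1-\eta}2,\ 1-2\eta\right\}$,
\item $\displaystyle \Rcos(\eta)\le\frac1{2-\alin(\eta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:split} with $\Delta=\eta n$ to a coset of dimension $k$, and define $\lambda\ge0$ by $n-2w=\lambda\eta n$. Note that $\sigma\le\lambda\eta n$.

If $\lambda\ge1$, then $w\le(1-\eta)n/2$. Lemma~\ref{lem:split}(2) and the Plotkin bound give
\[
k\le w+\max\{0,\,n-w-2\eta n\}+o(n)\le\max\left\{\tfrac{1-\eta}2,\,1-2\eta\right\}n+o(n).
\]
If $\lambda<1$, put $m:=(1-\lambda)n/2$. Lemma~\ref{lem:split}(1) gives a linear code of length $w$, dimension $k$ and minimum Hamming distance at least $\beta m$. We have $w-m=\lambda(1-\eta)n/2$. When $\eta\ge1$ this shows $w\le m$, so that $k\le\alin(\beta)\,n/2+o(n)$ by~\eqref{eq:unif}. When $\eta<1$ we first shorten the code to length $\lfloor m\rfloor$, and~\eqref{eq:unif} gives
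\[
k\le\alin(\beta)\,m+(w-m)+o(n)=\bigl((1-\lambda)\,\alin(\beta)+\lambda(1-\eta)\bigr)\frac n2+o(n).
\]
This proves the first bound.

For the second, let $a:=\alin(\eta)$. Lemma~\ref{lem:split}(2) and~\eqref{eq:unif} give $k-w\le a(n-w)+o(n)$. Since $w\le n-k$, we obtain $k\le an+(1-a)(n-k)+o(n)$, that is, $(2-a)k\le n+o(n)$.
\end{proof}

Each of the two lower bounds of Proposition~\ref{prop:basic} turns out to be accurate at one end of the range.

\begin{corollary}\label{cor:ends}
\begin{enumerate}
\item If $\eta\ge\max\{1/3,H(\beta)\}$, and in particular if $\eta\ge1$, then
\[
\Rcos(\eta)=\tfrac12\,\alin(\beta)\le\tfrac12\,R(\eta).
\]
\item We always have $0\le\Rcos(\eta)-\Rlin(\eta)\le(1-\Rlin(\eta))^2$. In particular, the ratio of the redundancies $1-\Rcos(\eta)$ and $1-\Rlin(\eta)$ tends to $1$ as $\eta\to0$, uniformly in $\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the assumption of (1) we have $1-2\eta\le(1-\eta)/2\le(1-H(\beta))/2\le\alin(\beta)/2$. For (2), observe that $1/(2-a)-a=(1-a)^2/(2-a)\le(1-a)^2$ when $0\le a\le1$. Both claims now follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:basic}.
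\end{proof}

\begin{example}
Let $p=0.001$ and $q=0.25$, so that $\gamma\approx4.78$. For $\beta=1/3$ we have $\eta\approx0.96$ and $H(\beta)\approx0.92$. Since $H(\beta)/\beta$ is decreasing, Corollary~\ref{cor:ends}(1) applies for all $1/3\le\beta<1/2$.
\end{example}

\bigskip
\section{Classes of Coordinates}\label{sec:classes}

By~\eqref{eq:key}, codewords at Hamming distance close to $\beta n$ must have almost the same weight. This section contains two lemmas on how the weight varies over a coset.

\begin{notation}
For a set $S$ of coordinates and $x\in\F$, we let $s_S(x):=\sum_{i\in S}(-1)^{x_i}$. Thus
\begin{equation}\label{eq:diff}
\omega(x+c)-\omega(x)=s_{\supp(c)}(x)\quad\mbox{for all $x,c\in\F$.}
\end{equation}
\end{notation}

\begin{definition}
Let $A=v+C$ be a coset. Every coordinate $i$ defines a linear form $c\mapsto c_i$ on $C$, and we call $i$ \textbf{constant} if this form is zero. A \textbf{class} of $A$ is a maximal set $P$ of nonconstant coordinates that define the same form, which we denote by $f_P$. The class is \textbf{balanced} if $s_P$ vanishes on $A$, and \textbf{unbalanced} otherwise. We write $u(A)$ for the number of unbalanced classes.
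\end{definition}

If $Q$ is a subset of a class $P$, then $s_Q(x+c)=(-1)^{f_P(c)}s_Q(x)$ for all $c\in C$. Hence $|s_Q|$ is a constant integer on $A$, and $s_Q$ has mean zero on every subcoset $x+C'\subseteq A$ such that $f_P$ does not vanish on $C'$. Note also that every class of a subcoset is a union of classes of $A$.

The proof of our first lemma is Algorithm $\mathcal H$ of~\cite{CGJKR}, expressed in the language of cosets.

\begin{lemma}\label{lem:pairs}
Let $A$ be a coset and let $S$ be a set of nonconstant coordinates with $|s_S(x)|\le\sigma$ for all $x\in A$. There is a subcoset $B\subseteq A$ of codimension at most $\sigma$, each class of which meets $S$ in an even number of coordinates.
\end{lemma}

\begin{proof}
Consider the subcosets on which the mean of $s_S$ is at least their codimension in $A$. The coset $A$ is one of them, as $s_S$ has mean zero on it. Let $B$ be one of largest codimension. This codimension is at most $\sigma$.

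Suppose that $|P\cap S|$ is odd for a class $P$ of $B$. Then $s_{P\cap S}$ takes two values $\pm b$ on $B$, with $b\ge1$. Let $B'$ be the half of $B$ on which the value is $b$. It is a translate of $\ker f_P$, and the form of any other class of $B$ is nonzero on $\ker f_P$. Therefore the mean of $s_S$ on $B'$ exceeds its mean on $B$ by $b$. This contradicts the choice of $B$.
\end{proof}

The second lemma finds a set of coordinates that contribute more to the Hamming distance than is needed. The greedy choice in its proof, and the halving in part (2), come from the proof of~\cite[Theorem~1]{CGJKR}.

\begin{lemma}\label{lem:slack}
Let $A=v+C\subseteq\F$ be a coset with $\delta(A)\ge\eta n$. There are a set $T$ of coordinates and a subcoset $B\subseteq A$ of codimension $|T|$ such that:
\begin{enumerate}
\item $\omega(c)\ge\beta n+\theta\,\omega_T(c)$ for all nonzero $c\in C$,
\item $u(B)\le u(A)/2$.
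\end{enumerate}
\end{lemma}

\begin{proof}
Call a set $J$ of unbalanced classes \textit{free} if the forms $f_P$ with $P\in J$ are linearly independent, and their span $W_J$ contains the form of no other unbalanced class. The empty set is free. Fix a maximal free set $J$, let $T$ consist of one coordinate from each class in $J$, and put
\[
B:=\{x\in A : s_P(x)>0\mbox{ for all }P\in J\}.
\]
By linear independence, $B$ is a subcoset of codimension $|J|=|T|$. It is a translate of the common kernel $C'$ of the forms in $W_J$.

Let $c\in C$ be nonzero. Its support is the union of the classes $P$ with $f_P(c)=1$. By~\eqref{eq:key} and~\eqref{eq:diff},
\[
\omega(c)\ge\beta n+\theta\sum_{P\,:\,f_P(c)=1}s_P(x)\quad\mbox{for all $x\in B$.}
\]
We average this inequality over $B$. A class in $J$ contributes at least $1$ to the sum, and a balanced class contributes $0$. An unbalanced class $P\notin J$ also contributes $0$, because $f_P\notin W_J$ does not vanish on $C'$. This proves (1).

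Now let $P'$ be an unbalanced class of $B$. It contains an unbalanced class $P$ of $A$, and $P\notin J$ since the classes in $J$ are constant on $B$. The forms of $J\cup\{P\}$ are independent, but this set is not free. Hence there is an unbalanced class $Q\notin J\cup\{P\}$ of $A$ whose form lies in $W_J\cup(f_P+W_J)$. As $J$ is free, we must have $f_Q\in f_P+W_J$. Then $f_P$ and $f_Q$ agree on $C'$, and so $Q\subseteq P'$. Every unbalanced class of $B$ thus contains two unbalanced classes of $A$, which proves (2).
\end{proof}

\bigskip
\section{Suboptimality of Cosets}\label{sec:main}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
We have $\Rcos(\eta)<R(\eta)$ in each of the following cases:
\begin{enumerate}
\item $\gamma\ge3$,
\item $\beta\le1/5$,
\item $\alin(\beta)=1-H(\beta)$.
\end{enumerate}
Moreover, as $\varepsilon\to0$, the set of $\beta\in[1/2-\varepsilon,1/2)$ such that $\Rcos(\eta)=R(\eta)$ for some $\gamma>1$ has outer Lebesgue measure $O(\varepsilon^{3/2}\log(1/\varepsilon))$.
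\end{theorem}

The proof occupies the rest of the section. We first describe the cosets that would meet the upper bound of Proposition~\ref{prop:basic}.

\begin{definition}
An \textbf{extremal sequence} consists of cosets $A_n=v_n+C_n\subseteq\F$, given for infinitely many $n$, with $\delta(A_n)\ge\eta n$ and $\dim(C_n)/n\to\alin(\beta)$.
\end{definition}

Such a sequence exists if and only if $\Rcos(\eta)=\alin(\beta)$. It remains extremal if we pass to a subsequence, or to subcosets of codimension $o(n)$.

\begin{proposition}\label{prop:structure}
Suppose that $\Rcos(\eta)=\alin(\beta)$.
\begin{enumerate}
\item There are $0<\tau<1$, an extremal sequence, and sets $T_n$ of $\lfloor\tau n\rfloor$ coordinates such that $\omega(c)\ge\beta n+\theta\,\omega_{T_n}(c)$ for all nonzero $c\in C_n$.
\item For every $0<\mu<\beta$ there is an extremal sequence with $\lfloor\mu n\rfloor$ disjoint pairs of coordinates $\{i,j\}$ such that $c_i=c_j$ for all $c\in C_n$.
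\end{enumerate}
\end{proposition}

\begin{proof}
Put $a:=\alin(\beta)>0$, and suppose that (1) fails. The inequality in (1) is inherited by subsets of $T_n$. Therefore, for every extremal sequence, the sets $T$ of Lemma~\ref{lem:slack} have size $o(n)$, and the subcosets $B$ of that lemma form an extremal sequence again. Fix an integer $L$ with $2^{-L}<a/2$. After $L$ applications of the lemma we reach an extremal sequence with $u(A_n)\le2^{-L}n$.

The words of $A_n$ that agree with $v_n$ on all unbalanced classes form a subcoset of codimension at most $u(A_n)$. This subcoset has constant weight. By Lemma~\ref{lem:split}(1) with $\sigma=0$, there is a linear code of length at most $n/2$, dimension at least $(a-2^{-L})n-o(n)$, and minimum Hamming distance at least $\eta n/(\gamma+1)=\beta n/2$. Now~\eqref{eq:unif} gives $a-2^{-L}\le a/2$, a contradiction.

To prove (2), fix $L$ with $(1-2^{-L})\beta>\mu$ and take any extremal sequence. Since $\alin$ decreases strictly, every subspace of $C_n$ of codimension less than $L$ contains a nonzero word of weight at most $\beta n+o(n)$. Choosing each word in a complement of the span of the previous ones, we find independent $c^1,\ldots,c^L\in C_n$ of weight at most $\beta n+o(n)$. Because $\theta>0$, the inequality~\eqref{eq:key} gives $|\omega(x+c^l)-\omega(x)|=o(n)$, uniformly in $x\in A_n$ and $l$. Adding the $c^l$ one at a time, we see that the same estimate holds for every word of their span $V$.

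Let $S$ be the union of the supports of the $c^l$. Each coordinate of $S$ is nonconstant and lies in the support of exactly $2^{L-1}$ words of $V$. Using~\eqref{eq:diff} we obtain, uniformly in $x\in A_n$,
\[
s_S(x)=2^{1-L}\sum_{c\in V}s_{\supp(c)}(x)=o(n),\qquad
|S|=2^{1-L}\sum_{c\in V}\omega(c)\ge2(1-2^{-L})\beta n.
\]
Lemma~\ref{lem:pairs} now gives an extremal sequence of subcosets $B_n$ whose classes meet $S$ in even numbers of coordinates. If $B_n$ has $z_n$ constant coordinates, then deleting them and applying~\eqref{eq:unif} gives $an\le a(n-z_n)+o(n)$. Hence $z_n=o(n)$. The other coordinates of $S$ split into pairs within classes, and for large $n$ there are more than $\mu n$ such pairs.
\end{proof}

In order to exploit these coordinates we use the following standard averaging argument; compare~\cite{LL}.

\begin{lemma}\label{lem:ball}
Fix $\rho>0$. Let $C\subseteq\F$ be a code and let $T$ be a set of $t$ coordinates. There is $D\subseteq C$ with $\log_2|D|\ge\log_2|C|-(1-H(\rho))\,t-o(t)$, any two words of which differ in at most $2\rho t$ coordinates of $T$.
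\end{lemma}

\begin{proof}
If $\rho\ge1/2$, take $D=C$. Otherwise, choose a ball of radius $\lfloor\rho t\rfloor$ in $\mathbb F_2^T$ uniformly at random, and keep the words whose restriction to $T$ lies in it. Each word is kept with probability $2^{-(1-H(\rho))t-o(t)}$.
\end{proof}

The next result translates the optimality of cosets into four statements about the Hamming metric.

\begin{proposition}\label{prop:four}
Suppose that $\Rcos(\eta)=\alin(\beta)$. Then
\begin{enumerate}
\item $\displaystyle \alin(\beta)\ge1-H(\beta)+\frac\beta2\,\log_2\frac1{1-(1-2\beta)^4}>1-H(\beta)$.
\end{enumerate}
If in addition $\alin(\beta)=\alpha(\beta)$, then:
\begin{enumerate}[resume]
\item $\alpha(\beta)\le1-H(\eta/2)$,
\item $\alpha(\beta)\le\frac12\,(1-H(\beta/2))$,
\item $\alpha(\beta')\ge2\,\alpha(\beta)$, provided that $\beta':=\beta-\sqrt{2(1-2\beta)\,\alpha(\beta)}$ is positive.
\end{enumerate}
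\end{proposition}

\begin{proof}
Put $a:=\alin(\beta)$. In the proofs of (1), (3) and (4) we fix $0<\mu<\beta$ and use the sequence of Proposition~\ref{prop:structure}(2), with its $m:=\lfloor\mu n\rfloor$ pairs.

\smallskip
(1) Let $U$ be the set of vectors at Hamming distance less than $\beta n$ from $C_n$. Extend $C_n$ to a maximal linear code $C_n^+$ of minimum Hamming distance at least $\beta n$. By maximality, every vector is at distance less than $\beta n$ from $C_n^+$, so $\F$ is covered by $|C_n^+|/|C_n|$ translates of $U$. This ratio is $2^{o(n)}$ because the sequence is extremal. Hence $|U|\ge2^{n-o(n)}$.

For $y\in\F$, let $N(y)$ count the pairs $\{i,j\}$ with $y_i\ne y_j$. Put $r:=2\beta(1-\beta)$ and fix $\nu$ with $r<\nu<1/2$. By the Chernoff bound, at most $2^{n-\Omega(n)}$ vectors have $N(y)<\nu m$, so $U$ contains $2^{n-o(n)}$ vectors with $N(y)\ge\nu m$. Since $N(y+c)=N(y)$ for $c\in C_n$, it follows that
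\[
|C_n|\cdot|E|\ge2^{n-o(n)},\qquad\mbox{where }E:=\{e\in\F : \omega(e)<\beta n,\ N(e)\ge\nu m\}.
\]
Consider a random vector whose entries are independently equal to $1$ with probability $\beta$. It takes each value in $E$ with probability at least $2^{-H(\beta)n}$. On the other hand, $N$ is then binomial with parameters $m$ and $r$, so the probability of $E$ is at most $2^{-mK}$, where
\[
K:=\nu\log_2\frac\nu r+(1-\nu)\log_2\frac{1-\nu}{1-r}.
\]
Therefore $|E|\le2^{H(\beta)n-mK}$ and $a\ge1-H(\beta)+\mu K$. The claim follows by letting $\nu\to1/2$ and $\mu\to\beta$, since $4r(1-r)=1-(1-2\beta)^4$.

\smallskip
(2) From now on $a=\alpha(\beta)$. Take the sequence of Proposition~\ref{prop:structure}(1), put $t:=|T_n|$, and apply Lemma~\ref{lem:ball} to $C_n$ and $T_n$ with $\rho=\eta/2$. The difference $c$ of two distinct words of $D$ satisfies
\[
\omega(c)-\omega_{T_n}(c)\ge\beta n-(1-\theta)\,\omega_{T_n}(c)\ge\beta n-(1-\theta)\eta t=\beta(n-t).
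\]
Deleting the coordinates of $T_n$ thus leaves $|D|$ words of length $n-t$ at mutual distance at least $\beta(n-t)$. By~\eqref{eq:unif} we have $a-\tau(1-H(\eta/2))\le(1-\tau)a$, which is the claim.

\smallskip
(3) Apply Lemma~\ref{lem:ball} to $C_n$ with $\rho=\beta/2$, where $T$ contains one coordinate from each pair. Two words of $D$ differ in at most $2\beta m$ of the $2m$ paired coordinates. Deleting all of these leaves $|D|$ words of length $n-2m$ at mutual distance at least $\beta(n-2m)$. By~\eqref{eq:unif} we have $a-\mu(1-H(\beta/2))\le(1-2\mu)a$, as required.

\smallskip
(4) Let $k:=\dim(C_n)$ and $h:=\sqrt{k(n-2m)/2}$. Keep one coordinate from each pair, and keep each of the other $n-2m$ coordinates independently with probability $1/2$. The weight of a nonzero $c\in C_n$ on the kept coordinates has mean $\omega(c)/2\ge\beta n/2$. By Hoeffding's inequality, it is less than $\beta n/2-h$ with probability at most $\exp(-2h^2/(n-2m))=e^{-k}$. With probability tending to $1$, this happens for none of the $2^k-1$ words, and $n/2+o(n)$ coordinates are kept. For $\mu$ close to $\beta$, the number $\beta_\mu:=\beta-\sqrt{2(1-2\mu)a}$ is positive. We then obtain codes of length $n/2+o(n)$, dimension $k$, and relative Hamming distance at least $\beta_\mu-o(1)$. Hence $\alpha(\beta_\mu)\ge2a$, and we conclude by letting $\mu\to\beta$.
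\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Rcos(\eta)=R(\eta)$. By Proposition~\ref{prop:basic} we have $\Rcos(\eta)=\alin(\beta)=\alpha(\beta)$, so all of Proposition~\ref{prop:four} applies. Its first part excludes case (3).

The first two parts of the proposition give $H(\eta/2)<H(\beta)$. Hence $\eta<2\beta$, that is, $\gamma<3$. This excludes case (1).

The first and third parts give $g(\beta)<0$, where $g(b):=1-2H(b)+H(b/2)$. For $0<b\le1/5$ we have
\[
g'(b)=\frac12\log_2\frac{b^3(2-b)}{(1-b)^4}<0.
\]
Moreover $g(1/5)>0$, since $H(1/5)<0.722$ and $H(1/10)>0.468$. Thus $g$ is positive on $(0,1/5]$, which excludes case (2).

For the last statement, let $X$ be the set of $\xi\in(0,1/2)$ such that $\Rcos(\eta)=R(\eta)$ at $\beta=1/2-\xi$ for some $\gamma>1$. Put $\varphi(\xi):=\alpha(1/2-\xi)$. This function is increasing, and Theorem~\ref{thm:classical}(2) shows that $\varphi(\xi)=\Omega(\xi^2)$ and $\varphi(\xi)=O(\xi^2\log(1/\xi))$ as $\xi\to0$. Let $\varepsilon$ be small and put
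\[
h:=\sqrt{8\varepsilon\,\varphi(2\varepsilon)}=O\bigl(\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}\bigr).
\]
Proposition~\ref{prop:four}(4) gives $\varphi(\xi+h)\ge2\varphi(\xi)$ for all $\xi\in X\cap[\varepsilon,2\varepsilon]$. If this set contains $M$ points at mutual distance at least $h$, then $2^{M-1}\varphi(\varepsilon)\le\varphi(2\varepsilon)$, and so $M=O(\log\log(1/\varepsilon))$. Taking $M$ as large as possible, we cover $X\cap[\varepsilon,2\varepsilon]$ by $M$ intervals of length $2h$. Their total length is $O(\varepsilon^{3/2}\log(1/\varepsilon))$. Summing over the scales $\varepsilon/2,\varepsilon/4,\ldots$ completes the proof.
\end{proof}

Arbitrary codes attain the rate $1-H(\beta)$, by Proposition~\ref{prop:basic} and the Gilbert--Varshamov bound. However slight the asymmetry is, cosets cannot match even this rate unless that bound can be improved.

\begin{corollary}
If $\Rcos(\eta)\ge1-H(\beta)$, then $\alin(\beta)>1-H(\beta)$.
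\end{corollary}

\begin{proof}
Otherwise $\Rcos(\eta)=\alin(\beta)=1-H(\beta)$ by Proposition~\ref{prop:basic}, and this contradicts Proposition~\ref{prop:four}(1).
\end{proof}

\begin{remark}
The value $\gamma=3$ has a simple meaning in the proof. A coordinate of the set $T_n$ is only needed with weight $1-\theta=2/(\gamma+1)$. Once this weight is at most $1/2$, it absorbs the factor $2$ between the radius and the diameter in Lemma~\ref{lem:ball}. This is the same factor that separates the Hamming bound from the Gilbert--Varshamov bound.
\end{remark}

\bigskip
\section{Symmetric Discrepancy}

We now answer our question for the second parameter of~\cite{CR}. The argument is shorter, because~\eqref{eq:hat} rewards light codewords, while every nonconstant coordinate of a coset equals $1$ in half of its words.

\begin{notation}
For $\zeta\in\mathbb R$, we denote by $\hat R(\zeta)$ and $\hRcos(\zeta)$ the rates of all codes and of cosets $A\subseteq\F$ with $\hat\delta(A)\ge\zeta n$. Negative values of $\zeta$ are allowed.
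\end{notation}

\begin{theorem}\label{thm:sym}
For all $\gamma>1$ and all $\zeta$ with $0<\hat R(\zeta)<1$, we have $\hRcos(\zeta)<\hat R(\zeta)$.
\end{theorem}

\begin{proof}
Put $r:=\hRcos(\zeta)<1$. We can assume $r>0$. Take cosets $A_n=v_n+C_n$ with $\hat\delta(A_n)\ge\zeta n$ and $\dim(C_n)/n\to r$. Let $m$ be the number of nonconstant coordinates of $A_n$, and let $d$ be its minimum Hamming distance. On a subsequence we have $m/n\to\nu\ge r$ and $d/n\to\kappa$. By~\eqref{eq:hat} we can set the constant coordinates to $0$, and the mean weight of $A_n$ is then $m/2$. Fix $c\in C_n$ of weight $d$. Averaging $\hat\delta(x,x+c)$ over $x\in A_n$ gives
\begin{equation}\label{eq:avg}
\zeta n\le\tfrac{\gamma+1}2\,d-\tfrac{\gamma-1}2\,m.
\end{equation}

Suppose first that $\kappa=0$, so that $\zeta\le-(\gamma-1)\nu/2$. By~\eqref{eq:hat}, the set of all vectors of weight at most $\nu n/2$ has minimum symmetric discrepancy at least $\zeta n$. Hence $\hat R(\zeta)\ge H(\nu/2)\ge H(r/2)>r$, where the last inequality holds by strict concavity, as $0<r<1$.

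Suppose now that $\kappa>0$, and fix a small $\xi>0$. Translate $A_n$ by a uniformly random vector supported on its nonconstant coordinates, and keep the words of weight at most $(1/2-\xi)m$. For some translate, this gives a code $D$ with
\[
\log_2|D|\ge rn-(1-H(1/2-\xi))\,m-o(n).
\]
By~\eqref{eq:hat} and~\eqref{eq:avg} we have $\hat\delta(D)\ge\zeta n+(\gamma-1)\xi m$. Delete any $t:=\lfloor\tau n\rfloor$ coordinates, where
\[
\tau:=\frac{(\gamma-1)\,\xi\nu}{2(1+|\zeta|)}.
\]
For small $\xi$ we have $\tau<\kappa$, so the words remain distinct. A coordinate contributes $0$, $1$ or $1-\gamma$ to $\hat\delta$. For large $n$, the new code therefore has minimum symmetric discrepancy at least $\zeta n+(\gamma-1)\xi m-t\ge\zeta(n-t)$. It follows that
\[
\hat R(\zeta)\ge\frac{r-(1-H(1/2-\xi))}{1-\tau}.
\]
Since $1-H(1/2-\xi)=O(\xi^2)$ and $\tau$ is a positive multiple of $\xi$, the right-hand side exceeds $r$ when $\xi$ is small enough.
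\end{proof}

\bigskip
\section{Conclusions}

Translating a linear code can multiply its minimum discrepancy by $(\gamma+1)/2$. We showed that for $\gamma\ge3$ this never suffices to reach an optimal rate in $(0,1)$, and that for $\eta\ge\max\{1/3,H(\beta)\}$ no coset improves asymptotically on the Manchester encoding. For the symmetric discrepancy, cosets miss every optimal rate in $(0,1)$ as soon as $\gamma>1$.

We do not know whether $\Rcos(\eta)<R(\eta)$ holds throughout the range $1<\gamma<3$, $1/5<\beta<1/2$. By Proposition~\ref{prop:structure}(2), it would be enough to prove that binary linear codes which are asymptotically optimal in the Hamming metric cannot have a positive fraction of repeated coordinates.

\bigskip
\end{document}
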